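# On the Complexity of Quantified Bit-Vector Formulas of a Fixed Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability of quantified bit-vector formulas with binary-encoded scalars is AEXP(poly)-complete. We ask what remains of this complexity when the formula is fixed and only its bit-widths, constants and extraction bounds form the input. The problems that reduce to some fixed formula are exactly those of the exponential hierarchy, and addition with extraction already reaches all of them. With equality as the only predicate, we prove a dichotomy for all sets of function symbols. Inside three explicit sets, every fixed formula is decidable in polynomial time, however many quantifier alternations it has. For every other set, some fixed formula is NP-hard. The dichotomy extends to the order predicates, except for 18 operator sets, which we leave open.

## 1. Introduction

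Bit-vector problems often come in families whose members differ only in their numbers: one property of one design is checked for various word lengths, field positions and constants. Known complexity results do not describe such families, because their reductions produce ever longer formulas. Kovásznai et al. [11] showed that the quantifier-free logic with binary-encoded scalars is NEXPTIME-complete. Fröhlich et al. [7] found NP-complete and PSPACE-complete fragments of it. Jonáš and Strejček [10] proved that the quantified logic is AEXP(poly)-complete. Their reduction keeps the instance in the quantifiers and connectives, and the scalars only provide room for truth tables.

The corresponding question for linear integer arithmetic has been answered. Nguyen and Pak [16] showed that *short* Presburger sentences, in which only the coefficients vary, give complete problems for all levels of the polynomial hierarchy. The exponential lower bounds of Haase [8] for Presburger arithmetic use a growing number of variables and atoms. So does Cantone's recent encoding of bitwise operations by nonlinear integer constraints [5]. To our knowledge, bit-vector formulas of a fixed shape have not been classified.

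In this paper, we show that fixed shapes capture exactly the exponential hierarchy, even with only addition and extraction. The proof shows that short Presburger sentences become hard for every level of that hierarchy when their coefficients are powers of two with binary-encoded exponents. This is not obtained by padding the reduction of [16], which stores the instance in the digits of the coefficients.

We also identify three sets of operators for which every fixed shape is tractable. One of them consists of concatenation, extraction and negation. Systems of word equations with binary-encoded lengths were known to be solvable in polynomial time [17], and we handle arbitrary fixed quantification over them. All other operator sets admit an NP-hard shape, with the possible exception of 18 sets that combine this word fragment with an order predicate.

## 2. Bit-Vector Formulas and Templates

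We use the logic of [10]. A variable $x^{[n]}$ or a constant $c^{[n]}$ of bit-width $n$ denotes a number in $[0,2^n)$. Equality, constants, Boolean connectives and quantifiers are always available. The thirteen *operators* are

$$+,\quad *,\quad \div,\quad \sim,\quad \&,\quad \vert,\quad \oplus,\quad \ll,\quad \gg,\quad \cdot,\quad \mathit{extract},\quad \le_u,\quad \le_s .$$

Arithmetic is modulo $2^n$ and division is unsigned. Both arguments of a shift have the same width $n$, and shifting by $n$ or more gives $0$. The term $\mathit{extract}(t,i,j)$, with $i\le j$, consists of the bits $i,\dots,j$ of $t$, where bit $0$ is the least significant. Extraction and concatenation ($\cdot$) are the *slicing* operators. Bit-widths, values of constants and extraction bounds are *scalars*. They are always written in binary.

**Definition 1.** A *template* is a closed formula in which every scalar has been replaced by a blank. An *$O$-template* uses only operators from the set $O$. An *instance* of a template $\tau$ is a well-sorted formula obtained by filling in the blanks. The problem $\mathrm{SAT}(\tau)$ is to decide whether a given instance of $\tau$ is true.

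All reductions are polynomial-time many-one reductions. We say that $O$ *defines* an operator if the graph of that operator is expressed by $O$-formulas of one shape, whose scalars are computable in polynomial time from those of the operator. A defined operator can be removed from a template by naming its result with an existential variable. This gives a reduction between the two templates.

For example, $\le_s$ defines $\le_u$ by distinguishing cases on the signs of the arguments. Concatenation defines extraction, since $y=\mathit{extract}(x^{[n]},i,j)$ is equivalent to

$$\exists u^{[n-j]}\,\exists w^{[i+1]}\quad 0^{[1]}\cdot x\cdot 0^{[1]}=u\cdot y\cdot w .$$

Extraction defines multiplication by $2^e$ for a scalar $1\le e<n$, since $y^{[n]}=2^e x^{[n]}$ is equivalent to

$$\mathit{extract}(y,0,e-1)=0\ \wedge\ \mathit{extract}(y,e,n-1)=\mathit{extract}(x,0,n-1-e). \tag{1}$$

## 3. Alternation and Monadic Logic

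Let $\mathrm{ATIME}(t,g)$ be the class of problems decided by alternating Turing machines in time $t$ with fewer than $g$ alternations. Besides the polynomial hierarchy PH, we use the classes

$$\mathrm{LinH}=\mathrm{ATIME}(O(n),O(1)),\qquad \mathrm{EXPH}=\mathrm{ATIME}(2^{n^{O(1)}},O(1)).$$

The *exponential hierarchy* EXPH contains NEXPTIME. It is contained in $\mathrm{AEXP(poly)}=\mathrm{ATIME}(2^{n^{O(1)}},n^{O(1)})$.

A binary word of length $m\ge1$ can be viewed as the structure $(\{0,\dots,m-1\},+,U)$. Here $+$ is the ternary addition relation and $U$ is the set of positions carrying $1$. The logic MSO(+) quantifies over positions and over sets of positions. The following theorem is due to More and Olive and builds on work of Lynch [13].

**Theorem 1 ([15]).** *For every binary language in LinH, there is an MSO(+) sentence that holds for a nonempty word if and only if the word belongs to the language.*

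**Lemma 1.**

(a) *For every $L\in\mathrm{EXPH}$, there are an MSO(+) sentence $\Theta$ and a polynomial-time map from words $w$ to binary numbers $1\le c<m$ such that $w\in L$ iff $1^c0^{m-c}\models\Theta$.*

(b) *Every $L\in\mathrm{PH}$ reduces to the set of words that satisfy some fixed MSO(+) sentence.*

*Proof.* (a) Let $L$ be decided in time $2^{p(|w|)}$ with boundedly many alternations. Consider the words $1^c0^t$ such that $c$ has binary expansion $1w$ with $w\in L$ and $t\ge 2^{p(|w|)}$. They form a language in LinH, because a machine can count $c$ and $t$ in binary, check the inequality and run the machine for $L$. Apply Theorem 1 and put $m=c+2^{p(|w|)}$.

(b) Polynomial padding reduces $L$ to a language in LinH. ∎

## 4. Tractable Templates

This section treats the operator sets

$$\mathcal A=\{+,\sim,\&,\vert,\oplus,\le_u,\le_s\},\qquad \mathcal R=\{+,*,\sim\},\qquad \mathcal W=\{\cdot,\mathit{extract},\sim\}.$$

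**Definition 2.** A set $O$ is *tractable* if the instances $\varphi$ of all $O$-templates $\tau$ can be decided in time $f(|\tau|)\,|\varphi|^{d}$, where $f$ is computable and $d$ does not depend on $\tau$.

The first two sets are handled by classical decision procedures, applied once to the template.

**Theorem 2.** *The set $\mathcal A$ is tractable.*

*Proof.* We translate $\tau$ into a formula over $(\mathbb N,+,\le,\&)$. It has a free variable for each constant and a free variable $P$, standing for $2^n$, for each bit-width $n$. Quantifiers are restricted to $x<P$. A sum $z=x+y$ of bit-vectors becomes $z<P\wedge(z=x+y\vee z+P=x+y)$. For the other function symbols we use

$${\sim}x=P-1-x,\qquad x\,\vert\,y=x+y-(x\,\&\,y),\qquad x\oplus y=(x\,\vert\,y)-(x\,\&\,y).$$

The sign needed for $\le_s$ is tested by $x+x\ge P$.

The result depends only on $\tau$. The relations of $(\mathbb N,+,\le,\&)$ are recognized by finite automata that read binary expansions in parallel. Büchi's construction [4] therefore gives a deterministic automaton for the whole formula. An instance $\varphi$ determines an input word of exponential length in which at most $|\varphi|$ letters are nonzero. We pass each run of zero letters by repeated squaring of the corresponding transition function. ∎

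For the other two sets we need to compute with sparse integers.

**Lemma 2.** *Given integers $a_i$ and $e_i\ge0$ in binary and $r$ in unary, one can decide in polynomial time whether $\sum_i a_i2^{e_i}=0$. If the sum equals $2^vu$ with $u$ odd, one can also compute $v$ and $u\bmod 2^r$.*

*Proof.* Delete zero terms, make all $a_i$ odd by increasing the exponents, and merge two terms with equal exponents. Repeat until the exponents are distinct. Each merge decreases the number of terms, so this takes polynomial time. The sum is zero iff no term remains. Otherwise $v$ is the least exponent, and $u\bmod 2^r$ is determined by the terms with $e_i<v+r$. ∎

**Theorem 3.** *The set $\mathcal R$ is tractable.*

*Proof.* Let the variables range over the ring $\mathbb Z_2$ of $2$-adic integers, which is definable in the field $\mathbb Q_2$. Replace ${\sim}x$ by $-1-x$. Replace an equality $s=t$ of width $n$ by $s-t\in P\mathbb Z_2$, where $P$ stands for $2^n$. Since $\mathbb Z_2/2^n\mathbb Z_2=\mathbb Z/2^n\mathbb Z$, truth is preserved. As before, we obtain a formula that depends only on $\tau$, with free variables for the constants and for the numbers $P$.

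By Macintyre's theorem [14], every formula is equivalent over $\mathbb Q_2$ to a Boolean combination of conditions "$F=0$" and "$F$ is a $k$-th power", where the $F$ are polynomials with integer coefficients. Such a combination can be found effectively, because the theory of $\mathbb Q_2$ is decidable [2].

For a given instance, the value of each $F$ is a sum of the form in Lemma 2, of size $|\varphi|$ times a factor depending on $\tau$. Let $2^j$ be the largest power of two dividing $k$. By Hensel's lemma, $2^vu$ with $u$ odd is a $k$-th power iff $k$ divides $v$ and $u$ is a $k$-th power modulo $2^{2j+1}$. Hence Lemma 2 evaluates all the conditions. ∎

For $\mathcal W$, the elimination of quantifiers depends on the scalars. We use the orbit counting algorithm of Agol, Hass and Thurston. A *pairing* is a translation between two subintervals of $[1,K]$. The *orbits* of a set of pairings are the classes of the equivalence relation that they generate.

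**Theorem 4 ([1, Theorem 12]).** *The number of orbits of $k$ pairings on $[1,K]$ can be computed in time polynomial in $k\log K$.*

**Lemma 3.** *A conjunction of equalities between $\mathcal W$-terms has either no solution or $2^d$ solutions. In polynomial time, one can tell which case holds and compute $d$.*

*Proof.* By induction, each term is a concatenation of possibly negated subwords of variables and constants, with at most one piece for each leaf of the term. We treat constants as further variables and add one bit $o$, intended to be $0$. Place all bits on an interval $[1,K]$ and their negations, in the same order, on $[K+1,2K]$. Call the exchange $i\leftrightarrow i+K$ the *mirror*.

Cutting both sides of each equality at all ends of pieces turns the equalities into polynomially many pairings. Each significant bit of a constant is paired with $o$ or with its negation. The leading zeros of a constant are tied together by a translation by one, and one of them is paired with $o$. Finally, we add the mirror image of each pairing.

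If we ignore the requirement $o=0$, solutions correspond to two-colourings of the orbits in which each orbit and its mirror image get different colours. Let $\alpha$ be the number of orbits. Let $\beta$ be their number after the mirror itself is added as a pairing. No orbit is its own mirror image iff $\alpha=2\beta$. In that case there are $2^\beta$ colourings, and half of them have $o=0$. Otherwise there are none. Theorem 4 computes $\alpha$ and $\beta$. ∎

The next proof is a counting version of the Baur–Monk quantifier elimination for modules [3].

**Theorem 5.** *The set $\mathcal W$ is tractable.*

*Proof.* Call a formula *basic* if it has the form $\exists\bar z\,E$, where $E$ is a possibly empty conjunction of equalities between $\mathcal W$-terms. Up to renaming of bound variables, basic formulas are closed under conjunction and existential quantification.

Consider a basic formula $\psi(\bar x,y)=\exists\bar z\,E(\bar x,y,\bar z)$. The system $E$ is affine over $\mathbb F_2$. Its homogeneous version $E^0$ is obtained by deleting every $\sim$ and setting all constants to $0$. For each $\bar x$, the set $\{y\mid\psi(\bar x,y)\}$ is either empty or a coset of $\{y\mid\exists\bar z\,E^0(\bar 0,y,\bar z)\}$. In the second case, its size is

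$$2^{d(\psi)}=\frac{\#\{(y,\bar z)\mid E^0(\bar 0,y,\bar z)\}}{\#\{\bar z\mid E^0(\bar 0,0,\bar z)\}} .$$

The exponent $d(\psi)$ does not depend on $\bar x$, and Lemma 3 computes it.

Working from the atoms upwards, we convert every subformula of the instance into a Boolean function of basic formulas, given by its truth table. Atoms are basic, connectives are immediate, and $\forall$ is $\neg\exists\neg$. It remains to convert $\exists y\,F(\psi_1,\dots,\psi_k)$.

Write $F$ as a multilinear polynomial $\sum_{I\subseteq\{1,\dots,k\}}c_I\prod_{i\in I}X_i$ with integer coefficients, and let $\psi_I=\bigwedge_{i\in I}\psi_i$. Summing over $y$ gives

$$\#\{y\mid F(\psi_1,\dots,\psi_k)\}=\sum_I c_I\,2^{d(\psi_I)}\,[\exists y\,\psi_I],$$

where the brackets denote the truth value $0$ or $1$. The formula holds iff this sum is nonzero. It is therefore a Boolean function of the $2^k$ basic formulas $\exists y\,\psi_I$. Lemma 2 computes each entry of its truth table.

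The number of basic formulas, and the number of atoms in each, stay bounded by a computable function of $|\tau|$. At the end all basic formulas are closed, and Lemma 3 evaluates them. ∎

## 5. Hard Templates

We begin with the upper bound.

**Theorem 6.** *For every template $\tau$, the problem $\mathrm{SAT}(\tau)$ is in EXPH.*

*Proof.* The algorithm of [10] converts the formula to prenex form, chooses the values of the variables in existential and universal states, and evaluates the matrix. It takes exponential time, and its number of alternations is bounded in terms of $\tau$. ∎

**Definition 3.** A set $O$ is *universal* if every problem in EXPH reduces to $\mathrm{SAT}(\tau)$ for some $O$-template $\tau$.

To prove that $\{+,\mathit{extract}\}$ is universal, we must quantify over exponentially large sets and test membership at a variable position. We encode the sets by points of a plane lattice, borrowing two ideas. Nguyen and Pak [16] define the extreme points of a lattice in a cone and read data from their residues. Hieronymi [9] interprets monadic logic through sums of denominators of continued fractions. The additional ingredient here is a lattice with exponentially many extreme points that is described by one equation with sparse coefficients.

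Let $n\ge2$, and let $B$ be the least power of two with $B\ge\max(8,n+2)$. Put

$$u_0=0,\qquad u_1=1,\qquad u_{i+1}=Bu_i-u_{i-1},\qquad v_i=(u_i,u_{n-i})\quad(0\le i\le n).$$

For $i\ge1$ we have $(B-1)u_i\le u_{i+1}\le Bu_i$, and hence

$$\sum_{j<i}u_j\le \frac{u_i}{B-2}<\frac{u_i}{4}. \tag{2}$$

The vectors satisfy $v_{i+1}=Bv_i-v_{i-1}$, so all pairs $v_i,v_{i+1}$ are bases of one lattice $\Lambda$. The basis $v_0,v_1$ shows that its determinant is $u_n$. For $0<i<n$, the basis $v_i,v_{i+1}$ then gives

$$u_n=u_{i+1}u_{n-i}-u_iu_{n-i-1}\ge(B-2)\,u_iu_{n-i}. \tag{3}$$

Let $D=B^n$, $C=16D^2$ and $Q=C^2-BC+1$. Note that $u_n\le D$.

**Lemma 4.** *An integer point $(x,y)\in[0,D]^2$ belongs to $\Lambda$ iff there are integers $s,t,k$ with $|s|,|t|\le D$ and*

$$s+Cx-C^nt-C^{n-1}y=C^2k-BCk+k. \tag{4}$$

*Proof.* Define a homomorphism $h\colon\Lambda\to\mathbb Z/Q\mathbb Z$ by $h(v_0)=1$ and $h(v_1)=C$. Since $C^2\equiv BC-1 \pmod Q$, the recurrence gives $h(v_i)=C^i$ for all $i$. Thus (4) is solvable in $k$ iff $h(w)=0$, where

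$$w=sv_0+xv_1-tv_n-yv_{n-1}.$$

Every point $(x,y)\in\Lambda$ can be written both as $sv_0+xv_1$ and as $tv_n+yv_{n-1}$ with integers $s,t$. Here $s=(y-xu_{n-1})/u_n$ and $t=(x-yu_{n-1})/u_n$, so

$$|s|,|t|\le\max(|x|,|y|). \tag{5}$$

For these $s,t$ we have $w=0$, which proves one implication.

Conversely, let $|s|,|t|\le D$ and $h(w)=0$. The coordinates of $w$ are at most $4D^2=C/4$ in absolute value. By (5) applied to $w$, we have $w=\sigma v_0+\xi v_1$ with $|\sigma|,|\xi|\le C/4$. The integer $\sigma+\xi C$ is divisible by $Q$, and its absolute value is at most $C/4+C^2/4<Q$. It is therefore zero, which forces $\sigma=\xi=0$. Hence $sv_0+xv_1=tv_n+yv_{n-1}$. The left side has first coordinate $x$ and the right side has second coordinate $y$, so $(x,y)\in\Lambda$. ∎

Let $\Lambda_+=\Lambda\cap[0,D]^2$, and write $p^x,p^y$ for the coordinates of a point $p$. A point of $\Lambda_+$ is *irreducible* if both its coordinates are positive and it is not a sum of two nonzero points of $\Lambda_+$. Let $\mathrm{Mem}(p,i)$ state that there are $a,v,b\in\Lambda_+$ such that $v$ is irreducible and

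$$v^x\equiv i\pmod{B-2},\qquad p=a+v+b,\qquad 4a^x<v^x,\qquad 4b^y<v^y .$$

**Lemma 5.** *Let $S\subseteq\{1,\dots,n-1\}$ and $p=\sum_{j\in S}v_j$. Then $p\in\Lambda_+$, and for $0<i<n$ we have $\mathrm{Mem}(p,i)$ iff $i\in S$.*

*Proof.* We first show that the irreducible points are exactly $v_1,\dots,v_{n-1}$. The rays through $v_0,\dots,v_n$ subdivide the nonnegative quadrant, and consecutive vectors form a basis of $\Lambda$. Every point of $\Lambda_+$ is therefore a nonnegative integer combination of the $v_j$. Thus no point other than the $v_j$ is irreducible, and $v_0,v_n$ are excluded by their zero coordinate. The $v_j$ are pairwise incomparable in the coordinatewise order, so none of them is a sum of two or more of them. This proves the claim.

The recurrence gives $u_j\equiv j\pmod{B-2}$. Since $B-2\ge n$, the only irreducible $v$ with $v^x\equiv i$ is $v_i$.

Let $a'$ and $b'$ be the sums of the $v_j$ over $j\in S$ with $j<i$ and with $j>i$, respectively. By (2), the points $p,a',b'$ lie in $\Lambda_+$, and we have $4a'^x<u_i$ and $4b'^y<u_{n-i}$. If $i\in S$, then $a',v_i,b'$ witness $\mathrm{Mem}(p,i)$.

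Now suppose that $i\notin S$ and that $a,v_i,b$ witness $\mathrm{Mem}(p,i)$. Then $a'+b'=a+v_i+b$. The lattice point $q=a'-a=v_i+b-b'$ satisfies

$$|q^x|<u_i/4,\qquad |q^y-u_{n-i}|<u_{n-i}/4 .$$

So $\det(v_i,q)=u_iq^y-u_{n-i}q^x$ lies strictly between $\frac12u_iu_{n-i}$ and $\frac32u_iu_{n-i}$. By (3), it lies strictly between $0$ and $u_n$. This is impossible, because the determinant of two points of $\Lambda$ is a multiple of $u_n$. ∎

**Theorem 7.** *The set $\{+,\mathit{extract}\}$ is universal.*

*Proof.* Let $L\in\mathrm{EXPH}$, take $\Theta,m,c$ from Lemma 1(a), and put $n=m+1$. We first translate $\Theta$ into linear integer arithmetic:

- A position variable ranges over the integers $0\le i<m$, and addition is kept.
- The atom $U(i)$ becomes $i<c$.
- A set variable $X$ becomes a point $p_X\in\Lambda_+$, where $\Lambda_+$ is described by Lemma 4.
- The atom $X(i)$ becomes $\mathrm{Mem}(p_X,i+1)$.

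Through Mem, every point represents some set of positions. By Lemma 5, every set is represented. The translation therefore preserves truth.

The shape of the resulting sentence depends only on $\Theta$. Its terms are built from variables and the constants $0,1,c,m$ by addition, subtraction and multiplication by

$$2,\quad 4,\quad B,\quad D,\quad C,\quad BC,\quad C^2,\quad C^{n-1},\quad C^n .$$

Each of these multipliers is $2^e$ with $1\le e=O(n^2\log n)$, and $e$ is computable in binary in polynomial time. All variables are bounded by $C^{n+1}$ in absolute value, including $k$ in (4) and the quotient in the congruence of Mem. We may thus restrict every quantifier to $[-2^E,2^E)$, where $2^E=2C^{n+1}$.

We now pass to bit-vectors in two's complement. Choose a width $N>E+1$ so large that no subterm overflows on this range. Since the shape is fixed, a suitable $N=O(E)$ is computable in polynomial time. Addition is available, and $z=x-y$ is expressed by $z+y=x$. Multiplication by $2^e$ is given by (1), which also provides the number $2^E=2^E\cdot1$. An inequality $t\ge0$ becomes $\mathit{extract}(t,N-1,N-1)=0$. The range of a variable $x$ is expressed by $\mathit{extract}(x+2^E,E+1,N-1)=0$. All formulas obtained in this way are instances of one template. ∎

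**Example 1.** For $n=4$ we have $B=8$ and

$$v_0=(0,496),\quad v_1=(1,63),\quad v_2=(8,8),\quad v_3=(63,1),\quad v_4=(496,0).$$

The set $\{1,3\}$ is encoded by $p=(64,64)$. Although $p=8v_2$, the formula $\mathrm{Mem}(p,2)$ is false. It would require $(56,56)=a+b$ with $a^x\le1$ and $b^y\le1$. But every nonzero point of $\Lambda_+$ with one coordinate at most $1$ has the other coordinate at least $63$.

The other universal sets follow from Theorem 7 and from a known fact about finite arithmetic. Let $\mathrm{BIT}(x,i)$ state that bit $i$ of $x$ is $1$.

**Theorem 8 ([12]).** *Addition and BIT are first-order definable in $(\{0,\dots,K-1\},<,\times)$ by formulas independent of $K$. Here $\times$ is the ternary relation of integer multiplication.*

**Theorem 9.** *A set of operators is universal if it contains*

(a) *a slicing operator and one of $+,*,\&,\vert$; or*

(b) *the operator $\div$; or*

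(c) *the operator $*$ and one of $\le_u,\le_s,\&,\vert,\oplus$.*

*Proof.* (a) Concatenation defines extraction, so by Theorem 7 it suffices to define $x^{[n]}+y^{[n]}$.

Suppose that $*$ is available. By prescribing their halves, we define the vectors $x+2^ny$ and $1+2^n$ of width $2n$. The upper half of their product is $x+y$.

Each of $\&$ and $\vert$ defines bitwise inclusion, and inclusion defines all bitwise operations in first-order logic. We then use the usual carry chain (cf. [7]). Let $k^{[n+1]}$ have lowest bit $0$, and put $k'=\mathit{extract}(k,0,n-1)$. Require $\mathit{extract}(k,1,n)$ to be the bitwise majority of $x,y,k'$. Then $x+y=x\oplus y\oplus k'$.

(b) Take $\Theta,m,c$ from Lemma 1(a). It suffices to define the structure $(\{0,\dots,2^m-1\},<,\times)$. Indeed, by Theorem 8 we can then express $\Theta$, using numbers below $m$ as positions, arbitrary numbers as sets, and BIT as membership.

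In width $m$, we have $x<y$ iff $y\ne0$ and $x\div y=0$. For $y\ne0$, the integer product $xy$ equals $z$ iff $z$ is the least number with $z\div y=x$. For $y=0$ the product is $0$.

(c) Consider $\{*,\le_u\}$ in width $2m$. The number $2^m$ is the least nonzero $z$ with $z*z=0$, and below it $*$ is integer multiplication. This defines the structure required in (b). The set $\{*,\le_s\}$ defines $\le_u$, so it is universal too.

With $\&$ or $\vert$, the powers of two are definable as the minimal nonzero vectors under inclusion. They are ordered by divisibility, which is expressed using $*$. Inclusion also reads the corresponding bit of any vector. Comparing the highest bit in which two vectors differ then defines $\le_u$.

With $\oplus$, we simulate $\{*,\le_u\}$ of width $N=2m$ in width $N+1$, ignoring the top bit. Equality becomes $2*x=2*y$. A position $i<N$ is represented by any $z$ whose lowest set bit is $i$. These are the vectors with $2*z\ne0$, and divisibility again orders the positions. It remains to read bit $i$ of a vector $x$.

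Bit $0$ is given by divisibility by $2$. For $i\ge1$, let $x'$ be the odd one of $x$ and $x\oplus1$. Since $1\oplus z=1+z$, the vector

$$\kappa=\bigl(x'*(1\oplus z)\bigr)\oplus x'\oplus(x'*z)$$

lists the carries in the addition of $x'$ and $x'*z$. The lowest set bit of $x'*z$ is $i$. Hence bits $0,\dots,i$ of $\kappa$ are zero, and bit $i+1$ equals bit $i$ of $x$. So bit $i$ of $x$ is zero iff $4*z$ divides $\kappa$. The order is now defined as before. ∎

Two cases remain, for which we prove weaker lower bounds.

**Theorem 10.** *If $O$ contains $\ll$ or $\gg$, then every problem in PH reduces to $\mathrm{SAT}(\tau)$ for some $O$-template $\tau$.*

*Proof.* By Lemma 1(b), it suffices to evaluate a fixed MSO(+) sentence on an explicitly given word of length $m$. We use the width $N=2^m$ and call the numbers below $N$ *small*. Sets of positions are represented by small numbers, and the input word is a small constant. It suffices to define smallness, addition of small numbers, and $\mathrm{BIT}(y,i)$ for small $y$ and $i<m$. Addition then also gives order and parity.

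With $\ll$, a number $y$ is small iff $(1\ll y)\ne0$. For small numbers, $y+z=w$ iff $((1\ll y)\ll z)=(1\ll w)$. For small $q$ and $i<m$, the shift $q\ll i$ does not overflow. Hence $\mathrm{BIT}(y,i)$ holds iff there are small $q,r$ such that $q$ is odd, $q\ll i$ is small, $r<(1\ll i)$ and $y=(q\ll i)+r$.

With $\gg$, existentially quantify a vector $T$ with $(T\gg(N-1))=1$. For small $y$, the number $T\gg y$ has exactly $N-y$ significant bits. So $y$ is small iff $(T\gg y)\ne0$. For small numbers, $y+z=w$ iff $((T\gg y)\gg z)=(T\gg w)$. Finally, $\mathrm{BIT}(y,i)$ holds iff $y\gg i$ is odd. ∎

**Theorem 11.** *If $O$ contains $\oplus$ and a slicing operator, then $\mathrm{SAT}(\tau)$ is NP-hard for some $O$-template $\tau$.*

*Proof.* We may assume that extraction is available. We reduce Subset Sum with positive items $a_0,\dots,a_{r-1}$ and target $g$. After doubling all numbers and appending the item $1$, we may assume that $a_{r-1}=1$. Let $Z$ be the least power of two greater than $g+\sum_ia_i$, and put

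$$K=Z^r,\qquad M=\sum_{i<r}Z^i,\qquad a=\sum_{i<r}a_iZ^{r-1-i}.$$

Then $a,M<K$ and $a$ is odd. Let $G$ be the set of numbers $x=\sum_{i<r} x_iZ^i$ with $x_i\in\{0,1\}$. In base $Z$, the product $ax$ has no carries, and its digit at $Z^{r-1}$ is $\sum_ix_ia_i$. The instance is therefore positive iff, for some $x\in G$, the number $ax\bmod K$ lies in the interval $J=[gZ^{r-1},(g+1)Z^{r-1})$.

We view a vector of width $N$ as an element of $\mathbb F_2[t]/(t^N)$. Addition is $\oplus$, and multiplication by $t^e$ is given by (1). Let $T=K^2$. In width $(M+1)T$, the equation

$$X\oplus t^TX\oplus t^{T+a}X=1$$

has the unique solution $X=\sum_{j\le M}t^{jT}(1+t^a)^j$. Since $aM<T$, the summands occupy separate blocks of $T$ bits. Extracting the highest block gives

$$Y=(1+t^a)^M=\prod_{i<r}\bigl(1+t^{aZ^i}\bigr)=\sum_{x\in G}t^{ax}.$$

Next, take $H$ and $R$ of width $T$ with $Y=H\oplus t^KH\oplus R$. Using extraction, require $\deg H<T-K$ and $\deg R<K$. Then $R$ is the remainder of $Y$ modulo $1+t^K$, that is,

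$$R=\sum_{x\in G}t^{\,ax\bmod K}.$$

No terms cancel, because $a$ is invertible modulo $K$ and $G\subseteq[0,K)$. The instance is positive iff the extraction of the interval $J$ from $R$ is nonzero. Quantifying all variables existentially gives a formula of a fixed shape whose scalars are computable in polynomial time. ∎

We can now state the two main results.

**Corollary 1.** *A problem belongs to EXPH iff it reduces to $\mathrm{SAT}(\tau)$ for some template $\tau$. The template can always be chosen over $\{+,\mathit{extract}\}$. No template is AEXP(poly)-hard unless the exponential hierarchy collapses.*

*Proof.* The first two claims follow from Theorems 6 and 7. An AEXP(poly)-hard template would place AEXP(poly), and hence EXPH, in one level of the hierarchy. ∎

Call a set of operators *exceptional* if it is contained in $\mathcal W\cup\{\le_u,\le_s\}$ and contains both a slicing operator and an order predicate. Of the $2^{13}$ operator sets, $3\cdot3\cdot2=18$ are exceptional. No set of function symbols is exceptional.

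**Corollary 2.** *Let $O$ be a set of operators that is not exceptional. If $O$ is contained in $\mathcal A$, $\mathcal R$ or $\mathcal W$, then $\mathrm{SAT}(\tau)$ is in P for every $O$-template $\tau$. Otherwise, $\mathrm{SAT}(\tau)$ is NP-hard for some $O$-template $\tau$.*

*Proof.* The first claim follows from Theorems 2, 3 and 5. Suppose that $O$ is contained in none of the three sets.

If $O$ contains $\div$, $\ll$ or $\gg$, apply Theorem 9(b) or Theorem 10. Assume that it contains none of them.

If $O$ contains a slicing operator, then it contains one of $+,*,\&,\vert,\oplus$, because it is neither exceptional nor a subset of $\mathcal W$. Apply Theorem 9(a) or Theorem 11.

If $O$ contains no slicing operator, then $O\not\subseteq\mathcal A$ implies that $*\in O$. As $O\not\subseteq\mathcal R$, it also contains one of $\le_u,\le_s,\&,\vert,\oplus$. Apply Theorem 9(c). ∎

## 6. Conclusions

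The scalars of a fixed bit-vector formula can encode exactly the problems of the exponential hierarchy, and linear arithmetic with extraction is enough for this. If P ≠ NP and equality is the only predicate, there are exactly three maximal sets of function symbols for which all fixed formulas are decidable in polynomial time. Table 1 collects the results.

The 18 exceptional sets remain open. The proof of Theorem 5 does not cover them, because the number of solutions of an inequality depends on the values of its free variables. We also do not claim that the bounds of Theorems 10 and 11 are tight, and we have not minimized the number of quantifier alternations in Theorem 7.

| Operator set | Fixed templates |
|---|---|
| subset of $\mathcal A$, $\mathcal R$ or $\mathcal W$ | all in P |
| contains slicing and one of $+,*,\&,\vert$ | capture exactly EXPH |
| contains $\div$, or $*$ and one of $\le_u,\le_s,\&,\vert,\oplus$ | capture exactly EXPH |
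| contains $\ll$ or $\gg$ | capture at least PH |
| contains slicing and $\oplus$ | some template is NP-hard |
| exceptional | open |

*Table 1: Complexity of quantified bit-vector formulas whose only input is their binary-encoded scalars.*
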